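# The Efficiency–Backlog Trade-off of Homogeneous Fog Networks Under Random Waypoint Mobility

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mobile Fog Nodes let a network transmit when a node is nearby and compute later, provided that its buffers last for the duration of a trip. We determine how much buffer this takes. We consider fixed wireless devices with smooth concave utilities, Rayleigh fading, and homogeneous Fog Nodes in stationary random waypoint motion. Trip speeds are uniform on $[v_{\max}/\rho,v_{\max}]$, with $v_{\max}$ fixed and $\rho$ large. Utility per unit power is then governed by a strictly increasing curve $\Phi(\gamma)$, the value of a static problem in which each Fog Node is independently parked at a random position with probability $1-\gamma$. For every $0<\gamma<1$, the smallest buffer that attains efficiency $\Phi(\gamma)$ is $\rho^\gamma$ up to constant factors. The lower bound covers schedulers that know the entire future, and an online algorithm matches it. The smallest mean backlog is determined up to a factor $\ln\rho$. When the utilities are strictly concave and the arrival rates and CPU limits are large enough, drift-plus-penalty with auxiliary variables needs polynomially more backlog for the same efficiency.

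## I. INTRODUCTION

In a fog network, wireless devices (WDs) offload computation to nearby Fog Nodes. Ebadi and Shah-Mansouri [1] measure such a network by its utility-power efficiency, a concave utility of the long-term throughputs divided by the long-term power. Their Fog Nodes are identical and mobile, which puts the two sources of power consumption in conflict. Transmission is cheapest in bursts, when a node passes a device, whereas computation is cheapest at a constant rate. Buffers reconcile the two.

The $[O(1/V),O(V)]$ trade-off in [1] is derived for i.i.d. network states by the Lyapunov method [2], while the simulations use random waypoint mobility. In the usual form of that model, each trip has a uniformly distributed speed. Slow trips last longer, so a node spends equal time in every octave of speeds [3], [4]. A given buffer is therefore large for some trips and small for others. We ask what efficiency it buys.

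Existing results address the ends of this range. Huang and Neely [5] prove the $[O(1/V),O(V)]$ trade-off for Markov states, with a constant proportional to the ratio of the second and first moments of a return time. For the duration of a single trip, this ratio is already of order $\rho/\ln\rho$, where $\rho$ is the ratio of the largest speed to the smallest. Such bounds are uninformative at $V=\rho^\gamma$ with $\gamma<1$. The trade-offs in [6]–[8] likewise fix the environment and let the backlog grow. Universal scheduling [9] allows arbitrary mobility, but compares with a lookahead benchmark whose value it does not compute. Bonald, Borst and Proutière [10] bound flow-level performance by the limits of infinitely slow and infinitely fast motion. They, and Ramesan and Baccelli [11], also prove monotonicity in the speed, and [12] studies how fair schedulers can exploit mobility. To our knowledge, the optimal performance between the two limits has not been determined for random waypoint motion.

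For fixed WDs and Rayleigh fading, the contributions of this paper are as follows:

- We identify the optimal efficiency with buffers of size $K$. For uniform trip speeds and $K=\rho^\gamma$, with $0<\gamma<1$ fixed, it is $\Phi(\gamma)+O(1/\ln\rho)$ for an explicit curve $\Phi$. The bounds extend to other speed laws that are spread over many octaves.

- We deduce that, for uniform trip speeds, efficiency $\Phi(\gamma)$ requires buffers of order exactly $\rho^\gamma$. Every exponent in $(0,1)$ thus occurs in the same network. An online algorithm attains this order.

- We prove that the algorithm of [1] needs a strictly larger exponent when the utilities are strictly concave and the arrival and CPU limits do not bind.

Section II gives the model, and Section III defines the metrics and the curve $\Phi$. Section IV describes the algorithm. Section V states the optimal trade-off, and Section VI evaluates the algorithm of [1] against it. Section VII concludes, and the proofs are in the Appendix.

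## II. SYSTEM MODEL

We use the network of [1], with $N$ WDs and $M$ homogeneous Fog Nodes. The low-mobility WDs are taken to be fixed, at points $y_i\in\mathbb R^2$. Time is measured in slots, and the unit of length is chosen so that $v_{\max}=1$.

### A. Mobility Model

The Fog Nodes move independently in a compact convex set $\mathcal X\subset\mathbb R^2$ with nonempty interior. Each travels on straight lines between i.i.d. uniform waypoints, without pauses. Trip speeds are i.i.d., independent of the waypoints, and have a density on $[v_{\min},1]$, where $v_{\min}>0$. Node $j$ has position $X_j(t)$ and speed $v_j(t)$.

We use the following standard facts [4]. The motion has a stationary regime, to which it converges from almost every initial state. We work in this regime, which is therefore mixing, so the network state sampled at integer times is ergodic. Position and speed at a fixed time are independent. The position law $\pi$ has support $\mathcal X$ and satisfies

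$$\int f\,d\pi=\frac1L\,\mathbb E\int_{[\zeta,\zeta']}f\,ds,\qquad L=\mathbb E|\zeta-\zeta'|,\tag{1}$$

where $\zeta,\zeta'$ are independent waypoints. Let $\nu$ be the stationary speed law and $\bar v$ its mean. The law of a trip speed is $v\,\nu(dv)/\bar v$, and trips with speed in $dv$ begin, and end, at rate $v\,\nu(dv)/L$.

We assume that, for some $\Lambda\ge1$,

$$\nu(dv)\le \frac{dv}{\Lambda v},\qquad\text{and we put}\quad \gamma(K)=\nu\big((1/K,1]\big).\tag{2}$$

In particular, $\bar v\le1/\Lambda$. For trip speeds uniform on $[1/\rho,1]$, with $\rho\ge e$, we have

$$\Lambda=\ln\rho,\qquad \bar v=\frac{1-1/\rho}{\ln\rho},\qquad\gamma(K)=\frac{\ln K}{\ln\rho}\quad(1\le K\le\rho).\tag{3}$$

### B. Execution and Wireless Transmission Model

The antennas of the Fog Nodes are at height $h>0$. The channel gains, normalized by the noise power, are

$$G_{ij}(t)=\sigma_{ij}(t)\,\ell_i(X_j(t)),\qquad \ell_i(x)=g_0\big(|x-y_i|^2+h^2\big)^{-\theta/2},$$

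where $g_0,\theta>0$ and the $\sigma_{ij}(t)$ are i.i.d. unit exponential variables. The arrival vectors $A(t)\in[0,A_{\max}]^N$ are i.i.d., with $\mathbb EA_i>0$. Mobility, fading and arrivals are independent. Write $\omega(t)=(G(t),A(t))$.

In each slot, the Fog Control Node chooses an action $u$ consisting of:

- admissions $a_i\in[0,A_i]$;
- a matching $\mathfrak m$, that is, a set of links with at most one per WD and at most $R\ge1$ per Fog Node (offloading is binary, as in the algorithm of [1]);
- powers $P_{ij}\in[0,P_{\max}]$, zero outside $\mathfrak m$, which give rates $r_{ij}=\ln(1+P_{ij}G_{ij})$;
- execution rates $\mu_j\in[0,\mu_{\max}]$.

With $C_o,\kappa>0$, the power consumed is

$$p=C_o+\sum_{i,j}P_{ij}+\kappa\sum_j\mu_j^3\in[C_o,p_{\max}].$$

### C. Queueing Model

The queues $\Theta(t)=(S(t),Q(t))$ start empty and evolve by

$$S_i(t+1)=\Big[S_i-\sum_jr_{ij}\Big]^++a_i,\qquad Q_j(t+1)=[Q_j-\mu_j]^++\sum_i\min\{r_{ij},S_i\}.\tag{4}$$

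The nominal increment $d(u)\in\mathbb R^{N+M}$ has entries $a_i-\sum_jr_{ij}$ and $\sum_ir_{ij}-\mu_j$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the network, but not on the speed law, $\Lambda$, $K$ or $V$.

## III. PERFORMANCE METRICS AND PROBLEM FORMULATION

Let $U(a)=\sum_iU_i(a_i)$. Each $U_i$ is concave and twice continuously differentiable on $[0,A_{\max}]$, with $U_i(0)=0$ and $U_i'>0$. An example is $\ln(1+a_i)$. Let $\bar a(t)$ and $\bar p(t)$ be averages over slots $0,\dots,t-1$, with $\bar a(0)=0$ and $\bar p(0)=C_o$. The efficiency and the mean backlog are

$$\eta(t)=\frac{U(\bar a(t))}{\bar p(t)},\qquad D=\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\Theta(t)\|_1 .$$

These are sample-path versions of the metrics of [1]. Always $\eta(t)\le\bar\eta:=U(A_{\max}\mathbf 1)/C_o$.

A policy may depend on the entire future unless it is called online. It *attains* $\eta_0$ if $\liminf\eta(t)\ge\eta_0$ almost surely. It has *buffer* $K$ if no queue ever exceeds $K$. Our problem is

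$$\text{P1:}\qquad K^*(\eta_0)=\inf\{K:\text{ some policy with buffer }K\text{ attains }\eta_0\}.$$

We define $D^*(\eta_0)$ in the same way, using an almost sure bound on $D$.

The solution is expressed through the per-slot Lagrangian. For queue prices $\lambda=(s,q)\ge0$, throughput weights $w\ge0$ and a power price $\eta\ge0$, let

$$\begin{aligned}g(\lambda,w,\eta;\omega)&=\max_u\{w\cdot a-\eta p-\lambda\cdot d(u)\}\\&=\sum_iA_i(w_i-s_i)^++\max_{\mathfrak m}\sum_{ij\in\mathfrak m}\varphi(s_i-q_j,G_{ij})+\sum_j\chi(q_j)-\eta C_o,\end{aligned}\tag{5}$$

where

$$\varphi(y,G)=\max_{0\le P\le P_{\max}}\{y\ln(1+PG)-\eta P\},\qquad \chi(q)=\max_{0\le\mu\le\mu_{\max}}\{q\mu-\eta\kappa\mu^3\}.$$

Note that $\varphi(y,G)>0$ exactly when $yG>\eta$.

A *configuration* $z$ is a set of parked Fog Nodes together with their positions. Let $g_z$ be the mean of (5) when the parked nodes are at these positions and the others have independent positions of law $\pi$. It is convex in $(\lambda,w)$. On bounded sets of prices, it is Lipschitz in the prices and in the positions. The latter holds because $\ln(1+PG)$ is 1-Lipschitz in $\ln G$. Define

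$$\psi_z(w,\eta)=\min_{\lambda\ge0}g_z(\lambda,w,\eta).$$

Put $\bar w=\max_iU_i'(0)$ and $\mathcal W=[0,\bar w]^N$. For $w\in\mathcal W$, truncating the entries of $\lambda$ at $\bar w$ does not increase (5). The minimum is therefore attained in $[0,\bar w]^{N+M}$.

Let $z_\gamma$ be the random configuration that parks each node independently with probability $1-\gamma$, at a position of law $\pi$. By homogeneity,

$$\Psi_\gamma(w,\eta):=\mathbb E\,\psi_{z_\gamma}(w,\eta)=\sum_{k=0}^M\binom Mk(1-\gamma)^k\gamma^{M-k}\,\psi^{(k)}(w,\eta),\tag{6}$$

where $\psi^{(k)}$ is the mean with $k$ parked nodes. Finally, let

$$U^*(w)=\max_{b\in[0,A_{\max}]^N}\{U(b)-w\cdot b\},\qquad\Gamma_\gamma(\eta)=\min_{w\in\mathcal W}\{U^*(w)+\Psi_\gamma(w,\eta)\}.\tag{7}$$

We define **$\Phi(\gamma)$ as the zero of $\Gamma_\gamma$**. It does not depend on the speed law. Formula (7) is the dual of a static problem in which the flows must balance within each configuration, while utility is earned on the overall mean throughput. Thus $\Phi(1)$ corresponds to unlimited buffers and $\Phi(0)$ to infinitely slow motion.

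***Lemma 1:*** The function $\Phi$ is well defined, positive, Lipschitz and strictly increasing on $[0,1]$. On each compact subinterval of $(0,1)$, its difference quotients are bounded below by a positive constant.

Proof: See Appendix A. □

## IV. ONLINE TASK SCHEDULING ALGORITHM

The algorithm has one parameter $V\ge1$. In slot $t$, it takes an action that maximizes (5) at

$$\lambda(t)=\Theta(t)/V,\qquad w(t)=\nabla U(\bar a(t)),\qquad \eta=\eta(t).\tag{8}$$

The ingredients are known. The running ratio is used in [1] and, earlier, in [13]. Combining a utility gradient with queue prices is the idea of greedy primal-dual methods [14], [15], and the gradient at the full running average is analyzed in [16]. What matters here is that $w(t)$ has unbounded memory, whatever the value of $V$.

The maximization splits into three parts. When $\eta(t)=0$, the formulas are read as limits.

### A. Data Admission

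Set $a_i=A_i(t)$ if $S_i(t)<Vw_i(t)$, and $a_i=0$ otherwise.

### B. CPU Scheduling

$$\mu_j=\min\Big\{\mu_{\max},\sqrt{Q_j(t)/(3\kappa V\eta(t))}\Big\}.\tag{9}$$

### C. Joint Power Allocation and Offloading

Give link $ij$ the weight $\varphi((S_i-Q_j)/V,G_{ij})$ and choose a maximum-weight matching. This is an assignment problem with $R$ copies of each Fog Node. On the chosen links, use

$$P_{ij}=\min\Big\{P_{\max},\Big[\frac{S_i-Q_j}{V\eta(t)}-\frac1{G_{ij}}\Big]^+\Big\}.$$

A WD admits data only when its queue is below $\bar wV$. A Fog Node receives data only from at most $R$ WDs, each with a longer queue than its own. Hence

$$S_i(t)\le\bar wV+A_{\max},\qquad Q_j(t)\le(R+1)(\bar wV+A_{\max}).\tag{10}$$

## V. LONG-TERM THEORETICAL PERFORMANCE ANALYSIS

The first two theorems hold for every speed law that satisfies (2).

***Theorem 1:*** Let $K\ge1$. Every policy with buffer $K$, or with $D\le K/\Lambda$, satisfies almost surely

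$$\limsup_{t\to\infty}\eta(t)\le\Phi(\gamma(K))+C/\Lambda.$$

Proof: See Appendix B. □

***Theorem 2:*** The algorithm of Section IV has buffer $CV$ and satisfies almost surely

$$\liminf_{t\to\infty}\eta(t)\ge\Phi(\gamma(V))-C\varepsilon_V,\qquad \varepsilon_V=\frac1\Lambda+\frac1{\bar vV}.$$

Proof: See Appendix C. □

Neither theorem assumes that any time average converges. Up to the stated errors, the speed law matters only through the fraction of time for which a node moves faster than $1/K$.

For uniform speeds, an error of order $1/\ln\rho$ corresponds to a constant factor in the buffer. This gives the solution of P1.

***Theorem 3:*** Let the trip speeds be uniform on $[1/\rho,1]$. Fix $\gamma_0\in(0,1)$ and let $\eta_0=\Phi(\gamma_0)$. For all sufficiently large $\rho$,

$$c\rho^{\gamma_0}\le K^*(\eta_0)\le C\rho^{\gamma_0},\qquad \frac{c\rho^{\gamma_0}}{\ln\rho}\le D^*(\eta_0)\le C\rho^{\gamma_0},$$

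where the constants may depend on $\gamma_0$. The online algorithm of Section IV achieves the upper bounds, with $V$ a constant multiple of $\rho^{\gamma_0}$.

Moreover, each target below $\Phi(0)$ is attained with a buffer independent of $\rho$, and no target above $\Phi(1)$ is attained with finite mean backlog.

Proof: See Appendix D. □

## VI. EVALUATION

We now compare the algorithm of [1] analytically with Theorem 3. That algorithm keeps virtual queues

$$Z(t+1)=[Z(t)+b(t)-a(t)]^+,\qquad Z(0)=0,$$

where the auxiliary vector $b(t)\in[0,A_{\max}]^N$ maximizes $U(b)-b\cdot Z(t)/V$. It then maximizes (5) at

$$\lambda(t)=\Theta(t)/V,\qquad w(t)=Z(t)/V,\qquad \tilde\eta(t)=U(\bar b(t))/\bar p(t).\tag{11}$$

We grant it an exact solution of each per-slot problem, as in Section IV.

***Theorem 4:*** In the setting of Theorem 3, suppose that each $U_i$ is strictly concave and that

$$\mu_{\max}>\mu^\circ,\qquad \min_i\mathbb EA_i>M\mu^\circ,\qquad\text{where }\ \mu^\circ=\sqrt{\bar w/(3\kappa\eta_0)}.\tag{12}$$

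Then there is $\delta>0$ such that the following holds for all sufficiently large $\rho$. If algorithm (11), with any $V\ge1$, attains $\eta_0$, then $V>\rho^{\gamma_0+\delta}$ and $D\ge c\rho^{\gamma_0+\delta}$ almost surely.

Proof: See Appendix E. □

Condition (12) says that the price of power limits the throughput before the arrivals or the hardware do. Enlarging $\mu_{\max}$ or scaling up the arrivals does not decrease $\Phi(0)$. For $U_i=\ln(1+a_i)$, condition (12) therefore holds for every $\gamma_0$ once these quantities are large enough.

The loss arises because the virtual queues also have size $O(V)$. They enforce fairness within each slow trip, although the objective asks for it only in the long run. Theorem 4 does not conflict with asymptotic optimality as $V\to\infty$ for a fixed speed law.

## VII. CONCLUSIONS

With fixed WDs and uniform random waypoint speeds, the buffer needed for an efficiency strictly between $\Phi(0)$ and $\Phi(1)$ is a power of the speed ratio. The exponent is found by parking Fog Nodes at random in a static problem. Backpressure with running-average marginal utilities attains the optimal order. Under the hypotheses of Theorem 4, the auxiliary-variable algorithm does not. For the mean backlog, a factor $\ln\rho$ remains between our bounds.

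## VIII. APPENDIX

### A. Proof of Lemma 1

Let $[x]$ be the configuration with all nodes parked at $x$. Let $m_x(s,q)$ be the mean of the matching term of (5) in this configuration, and let $\eta>0$.

A link of zero weight carries no data, and a positive weight is strictly increasing in its gain. The maximizing rates are therefore almost surely unique. Hence the convex function $m_x$ is differentiable. Its derivative $F_i=\partial m_x/\partial s_i$ is the mean outflow of WD $i$, and $-\partial m_x/\partial q_j$ is the mean inflow of node $j$.

At a minimizer $\lambda$ of $g_{[x]}(\cdot,w,\eta)$, the inflow of node $j$ equals

$$\chi'(q_j)=\min\Big\{\mu_{\max},\sqrt{q_j/(3\kappa\eta)}\Big\}.$$

This includes the case $q_j=0$, where optimality bounds the inflow by $\chi'(0)=0$. Thus

$$\sum_iF_i=\sum_j\chi'(q_j).\tag{13}$$

***Lemma 2:*** Let $\eta>0$, and let $w$ attain the minimum in $\Gamma_\gamma(\eta)$ for some $\gamma$. Then no single $\lambda$ minimizes $g_{[x]}(\cdot,w,\eta)$ for all $x$ in a set of positive area.

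Proof. Suppose that $\lambda$ does. Let $f(G)\le\sum_{ij}\ln(1+P_{\max}G_{ij})$ be the total maximizing rate at these prices. Then

$$\sum_iF_i=\int f(G)\prod_{i,j}\frac{e^{-G_{ij}/\ell_i(x)}}{\ell_i(x)}\,dG .$$

A Laplace transform is analytic for positive arguments, so this is a real-analytic function of $x\in\mathbb R^2$. It tends to zero at infinity. By (13), it is constant on a set of positive area, and hence it vanishes identically.

Now (13) gives $q=0$. Also $s=0$, because $f(G)>0$ whenever some $s_iG_{ij}>\eta$. The right derivative of $g_{[x]}$ in $s_i$ at $\lambda=0$ is $-\mathbb EA_i\,\mathbf 1\{w_i>0\}$, so $w=0$.

However, $w=0$ is not a minimizer in (7). We have $\psi_z(0,\eta)=-\eta C_o$. For small $\epsilon$, taking $w=s=\epsilon\mathbf 1$ and $q=0$ lowers $U^*$ by $\epsilon NA_{\max}$. It raises $g_z$ by only $o(\epsilon)$, uniformly in $z$, since $\varphi(\epsilon,G)\le\epsilon\ln(1+P_{\max}G)\mathbf 1\{G>\eta/\epsilon\}$. □

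We now prove Lemma 1. The slopes of $\Gamma_\gamma$ lie in $[-p_{\max},-C_o]$. We have $U^*\ge0$ and $U^*(0)>0$, while $g_z(\lambda,w,0)=0$ forces $q=0$, $s=0$ and $w=0$ in turn. Hence $\Gamma_\gamma(0)>0$. Taking $w=0$ gives $\Gamma_\gamma(\bar\eta)\le0$. So $\Phi(\gamma)\in(0,\bar\eta]$ is well defined, and it is Lipschitz by (6).

The minimum of an average is at least the average of the minima, so $\psi^{(0)}\ge\dots\ge\psi^{(M)}$. Hence $\Phi$ is nondecreasing.

Suppose that $\Phi(\gamma)=\Phi(1)=\eta$ for some $\gamma<1$. Let $w$ attain $\Gamma_1(\eta)$, and let $\lambda$ attain $\psi^{(0)}(w,\eta)$. Then $\Psi_\gamma(w,\eta)\ge\psi^{(0)}(w,\eta)$, which forces $\psi^{(M)}(w,\eta)=\psi^{(0)}(w,\eta)$. So $\lambda$ minimizes $g_z$ for almost every fully parked $z$, and by continuity for every such $z$. This contradicts Lemma 2. Therefore $\Phi(\gamma)<\Phi(1)$ for $\gamma<1$.

On $[\epsilon,1-\epsilon]$, differentiating (6) gives

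$$\partial_\gamma\Psi_\gamma=M\sum_{k<M}\binom{M-1}k(1-\gamma)^k\gamma^{M-1-k}\big(\psi^{(k)}-\psi^{(k+1)}\big)\ge\epsilon^{M-1}(\Psi_1-\Psi_0).$$

For $\gamma<\gamma'$ in this interval, put $\tau=\epsilon^{M-1}(\gamma'-\gamma)$. Then $\Psi_{\gamma'}\ge(1-\tau)\Psi_\gamma+\tau\Psi_1$, and so $\Gamma_{\gamma'}\ge(1-\tau)\Gamma_\gamma+\tau\Gamma_1$. Evaluating at $\Phi(\gamma)$ and using the slope bounds gives

$$\Phi(\gamma')-\Phi(\gamma)\ge\tau\,\frac{C_o}{p_{\max}}\big(\Phi(1)-\Phi(1-\epsilon)\big).$$

This proves the remaining claims. □

### B. Proof of Theorem 1

We prove a more general bound, which is also needed in Appendix E. For a continuous function $W$ on $[0,A_{\max}]^N$, define $W^*$ as in (7), and let

$$\psi_z^W(\eta)=\min_{w\in\mathcal W}\{W^*(w)+\psi_z(w,\eta)\},\qquad\Psi^W_\gamma(\eta)=\mathbb E\,\psi^W_{z_\gamma}(\eta).$$

Here, unlike in (7), $w$ may depend on the configuration. The Lipschitz constant of $W^*$ is bounded independently of $W$.

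***Lemma 3:*** Let $K\ge1$ and $\eta\in[0,\bar\eta]$. Take any policy and any sequence $b(t)\in[0,A_{\max}]^N$, and put $Z(t)=\sum_{k<t}(b(k)-a(k))$. Suppose that either

1. all entries of $\Theta(t)$ and $Z(t)$ always lie in $[0,K]$, or
2. $b=a$ and $D\le K/\Lambda$.

Then almost surely

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big[W(b(t))-\eta p(t)\big]\le\Psi^W_{\gamma(K)}(\eta)+C/\Lambda .$$

Proof. We construct prices that follow the slow nodes and change rarely.

Call a trip slow if its speed $v$ is at most $1/K$. During a slow trip, record the node's position at the start and after every further distance $\sqrt{vK}$. Let $\hat z(t)$ park the slow nodes at their last recorded positions, and let $z(t)$ park them at their true positions. Then $z(t)$ has the law of $z_{\gamma(K)}$.

By (2), the mean total distance between recorded and true positions is at most

$$M\int_0^{1/K}\sqrt{vK}\,\frac{dv}{\Lambda v}=\frac{2M}\Lambda.\tag{14}$$

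The rate at which $\hat z$ changes is at most

$$M\int_0^{1/K}\Big(2+\frac{\operatorname{diam}\mathcal X}{\sqrt{vK}}\Big)\frac{dv}{L\Lambda}\le\frac C{K\Lambda}.\tag{15}$$

Let $\xi^\circ(t)$ be the lexicographically first pair $(\lambda,w)$, with entries in $[0,\bar w]$, that attains $\psi^W_{\hat z(t)}(\eta)$. Extend the stationary motion to negative times, put $n=\lceil K\rceil$, and define

$$\xi(t)=(\lambda(t),w(t))=\frac1n\sum_{k=0}^{n-1}\xi^\circ(t-k).$$

Let $I(t)$ indicate that $\hat z$ changes during $(t-n,t]$. By (15),

$$\mathbb EI(t)\le C/\Lambda,\qquad|\xi(t)-\xi^\circ(t)|\le CI(t),\qquad|\xi(t)-\xi(t-1)|\le CI(t)/K.\tag{16}$$

The sequence $J(t)=W^*(w(t))+g(\lambda(t),w(t),\eta;\omega(t))$ is stationary and ergodic. To bound its mean, replace $\xi$ by $\xi^\circ$ and move the slow nodes to their recorded positions. By (14) and (16), this costs $C/\Lambda$. Given $\hat z(t)$, the other nodes have independent positions of law $\pi$, so the resulting mean is $\mathbb E\psi^W_{\hat z(t)}(\eta)$. A second use of (14) gives

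$$\mathbb EJ(t)\le\Psi^W_{\gamma(K)}(\eta)+C/\Lambda .$$

Now lower the policy's rates to $\min\{r_{ij},S_i\}$ and $\min\{\mu_j,Q_j\}$. The resulting action is feasible and uses no more power. Its nominal increment is exactly $\Theta(t+1)-\Theta(t)$. With $\tilde\Theta=(\Theta,Z)$, the definitions of $W^*$ and $g$ give

$$W(b(t))-\eta p(t)\le J(t)+\xi(t)\cdot\big(\tilde\Theta(t+1)-\tilde\Theta(t)\big).\tag{17}$$

By summation by parts and (16), the last term sums over $t<T$ to at most

$$C|\tilde\Theta(T)|+\frac CK\sum_{t<T}I(t)\,|\tilde\Theta(t)|.$$

In case 1, this is at most $CT/\Lambda+o(T)$ by the ergodic theorem. In case 2, the same bound follows from $I\le1$ and $|\Theta(T)|=o(T)$. The latter holds because the total backlog has bounded increments and bounded averages. Averaging (17) proves the lemma. □

For Theorem 1, let $\gamma=\gamma(K)$ and $\eta=\Phi(\gamma)$, and let $w^*$ attain $\Gamma_\gamma(\eta)=0$. Apply Lemma 3 with $b=a$ and $W(b)=w^*\cdot b$. Since $W^*(w^*)=0$, we have $\Psi_\gamma^W(\eta)\le\Psi_\gamma(w^*,\eta)$. Therefore

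$$U(\bar a(t))-\eta\bar p(t)\le U^*(w^*)+w^*\cdot\bar a(t)-\eta\bar p(t)\le C/\Lambda+o(1).$$

Dividing by $\bar p(t)\ge C_o$ completes the proof. □

### C. Proof of Theorem 2

Call a sequence *negligible* if its partial sums are almost surely $o(T)$. Write $f\gtrsim f'$ if $f-f'$ is bounded below by a negligible sequence. Centered integrable ergodic sequences, martingale differences with bounded second moments, and increments of bounded sequences are all negligible.

Put $Y(t)=1+\sum_{ij}\ln(1+P_{\max}g_0h^{-\theta}\sigma_{ij}(t))$. These variables are i.i.d., square integrable and independent of the motion. Every action satisfies $|d(u)|\le CY(t)$.

We write $g_{X(t)}$ for $g_z$ with all nodes parked at their current positions. In this subsection, $z(t)$ parks only the nodes of speed at most $1/V$.

***Lemma 4:*** Let $\xi(t)=(\lambda(t),w(t),\eta(t))$ be determined by the slots before $t$. Suppose that $|\xi(t)|\le C$ and

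$$|\xi(t+1)-\xi(t)|\le CY(t)/V+C/(t+1).$$

Then $g_{X(t)}(\xi(t))\gtrsim g_{z(t)}(\xi(t))-C\varepsilon_V$.

Proof. We use the Hoeffding decomposition [17] and average each term over its fastest node, by means of a perturbed test function [18].

Write $g_x(\xi)=\sum_{E\subseteq\{1,\dots,M\}}f_E(\xi,x_E)$, where $f_E$ has zero $\pi$-mean in each of its position arguments. Each $f_E$ is a signed sum of partial averages of $g_x$, so it is bounded and Lipschitz. The function $g_z$ is the sum of the terms that involve only parked nodes. Since speeds are almost surely distinct,

$$g_{X(t)}-g_{z(t)}=\sum_E\sum_{j\in E}\mathbf 1\{v_j>\tau_{E,j}\}f_E,\qquad\tau_{E,j}=\max\big(\{1/V\}\cup\{v_i:i\in E\setminus\{j\}\}\big).$$

Fix $E$ and $j$, and write $\tau=\tau_{E,j}$. For real $t$, let

$$f(t)=\mathbf 1\{v_j>\tau\}\,f_E(\xi(\lfloor t\rfloor),X_E(t)).$$

For integer $t$, the difference between $f(t)$ and $\int_t^{t+1}f$ is at most

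$$C\sum_i\big(v_i(t)+\mathbf 1\{\text{a trip of }i\text{ ends in }(t,t+1]\}\big).$$

This bound has mean at most $C\bar v\le C/\Lambda$. It thus suffices to prove that $\int_t^{t+1}f\gtrsim-C\varepsilon_V$.

*The test function.* Let $\Pi(x,x')$ be the line integral of $f_E$ in its $j$th position along $[x,x']$, with the other arguments at their current values. Let $\bar\Pi(x)=\mathbb E\,\Pi(x,\zeta)$ for a fresh waypoint $\zeta$. By (1), $\mathbb E\bar\Pi(\zeta)=0$. For a fresh trip speed $v$, the mean of $\mathbf 1\{v>\tau\}/v$ is $k(\tau):=\nu((\tau,1])/\bar v$. With $\zeta_j$ the current destination of node $j$, define

$$H=\frac{\mathbf 1\{v_j>\tau\}}{v_j}\,\Pi(X_j,\zeta_j)+k(\tau)\,\bar\Pi(\zeta_j).$$

Both $|H|$ and its Lipschitz constant in $(\xi,X_{E\setminus\{j\}})$ are at most $C\beta(v_j,\tau)$, where

$$\beta(v,\tau)=\mathbf 1\{v>\tau\}/v+k(\tau)\le2/v_{\min}.$$

The function $\beta$ is nonincreasing in $\tau$. By (2), $B(\tau):=\int\beta(v,\tau)\,\nu(dv)\le1/(\Lambda\tau)+k(\tau)$. Consequently,

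$$\frac{B(1/V)}V\le\varepsilon_V,\qquad\int vB(v)\,\nu(dv)\le\frac1\Lambda+\frac1{\bar v}\iint_{v<v'}v\,\nu(dv)\,\nu(dv')\le\frac2\Lambda.\tag{18}$$

*Changes of $H$.* There are five kinds.

1. The motion of node $j$ changes $H$ at rate exactly $-f(t)$.
2. When a trip of $j$ ends, $H$ equals $k(\tau)\bar\Pi(\zeta_j)$. Its conditional mean after the new waypoint and speed are drawn is the same. These jumps are bounded martingale differences, and there are $O(T)$ of them by time $T$. Their contribution is negligible.
3. The motion of another node $i\in E$ changes $H$ at rate at most $Cv_i\beta(v_j,v_i)$, because $\tau\ge v_i$.
4. When such a node changes speed from $v^-$ to $v^+$, the jump of $H$ is at most $C\beta(v_j,v^-)+C\beta(v_j,v^+)$.
5. An update of $\xi$ changes $H$ by at most $CY(t)\beta(v_j,1/V)/V+o(1)$.

Apart from the $o(1)$ term, the bounds in items 3–5 are stationary and ergodic. Since the nodes are independent, items 3 and 4 have mean at most $C\int vB(v)\,\nu(dv)$ per slot. Item 5 has mean at most $CB(1/V)/V$. As $H$ is bounded, (18) proves the lemma. □

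We apply this to the algorithm. Squaring (4) gives

$$\tfrac12|\Theta(t+1)|^2-\tfrac12|\Theta(t)|^2\le\Theta(t)\cdot d(u(t))+CY(t)^2.$$

Together with (10), this yields $\lambda(t)\cdot d(u(t))\gtrsim-C/V$. The prices (8) satisfy the hypotheses of Lemma 4, and $g(\xi(t);\omega(t))-g_{X(t)}(\xi(t))$ is a martingale difference with bounded second moment. Hence

$$\begin{aligned}w(t)\cdot a(t)-\eta(t)p(t)&=g(\xi(t);\omega(t))+\lambda(t)\cdot d(u(t))\\&\gtrsim g_{X(t)}(\xi(t))-C/V\\&\gtrsim\psi_{z(t)}(w(t),\eta(t))-C\varepsilon_V.\end{aligned}\tag{19}$$

Let $\gamma=\gamma(V)$. By Lipschitz continuity, the ergodic theorem for $\psi_{z(t)}(w,\eta)$ holds uniformly on $\mathcal W\times[0,\bar\eta]$. The pair $(w(t),\eta(t))$ moves by $O(\delta)$ on each window $[T,(1+\delta)T]$, and $\delta$ is arbitrary. So $\psi_{z(t)}(w(t),\eta(t))-\Psi_\gamma(w(t),\eta(t))$ is negligible. It follows that, for a constant $C_1$,

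$$e(t):=U^*(w(t))+w(t)\cdot a(t)-\eta(t)p(t)\gtrsim\Gamma_\gamma(\eta(t))-C_1\varepsilon_V.\tag{20}$$

Since $U^*(w(t))=U(\bar a(t))-w(t)\cdot\bar a(t)$, Taylor's formula gives

$$\eta(t+1)-\eta(t)=\frac{e(t)}{(t+1)\bar p(t)}+O(t^{-2}).\tag{21}$$

Fix $\eta_-<\Phi(\gamma)-C_1\varepsilon_V/C_o$, and put $\delta_0=C_o(\Phi(\gamma)-\eta_-)-C_1\varepsilon_V>0$. Let $T_0=1$ and $T_{n+1}=\lceil(1+\delta)T_n\rceil$. For large $n$, both $\eta(t)$ and $\bar p(t)$ move by $O(\delta)$ on $[T_n,T_{n+1}]$. Also, $e(t)$ is bounded. If $\eta(T_n)\le\eta_-$, then (20) and (21) give

$$\eta(T_{n+1})-\eta(T_n)\ge\frac{\delta}{\bar p(T_n)}\big(\delta_0-O(\delta)-o(1)\big).$$

For small $\delta$ and large $n$, this is bounded below by a positive number. Thus $\eta(T_n)$ eventually exceeds $\eta_-$, and afterwards $\eta(t)$ never falls more than $O(\delta)$ below it. Let $\delta\to0$, and then let $\eta_-$ increase to its upper limit. □

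### D. Proof of Theorem 3

Let $C_2>1$ be a constant, and take $V=C_2\rho^{\gamma_0}$. By (3), for large $\rho$ we have $\gamma(V)=\gamma_0+(\ln C_2)/\Lambda$ and $\varepsilon_V\le2/\Lambda$. Lemma 1 and Theorem 2 give

$$\liminf\eta(t)\ge\eta_0+(c\ln C_2-C)/\Lambda,$$

with $c$ and $C$ independent of $C_2$. Similarly, with $K=\rho^{\gamma_0}/C_2$, Theorem 1 gives

$$\limsup\eta(t)\le\eta_0-(c\ln C_2-C)/\Lambda$$

for every policy with buffer $K$ or with $D\le K/\Lambda$. Choosing $C_2$ large proves the four bounds.

For targets below $\Phi(0)$, replace Lemma 4 in (19) by the pointwise bound $g_{X(t)}\ge\psi_{X(t)}$. The rest of that proof gives $\liminf\eta(t)\ge\Phi(0)-C/V$.

For targets above $\Phi(1)$, use (17) with $b=a$, $\eta=\Phi(1)$, the constant prices $(\lambda,w^*)$ that attain $\Gamma_1(\eta)$, and $W(b)=w^*\cdot b$. Then $\mathbb EJ=-U^*(w^*)$, and the queue term telescopes to $o(T)$ when $D<\infty$. Hence $\limsup\eta(t)\le\Phi(1)$. □

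### E. Proof of Theorem 4

Let $w^*$ attain $\Gamma_{\gamma_0}(\eta_0)=0$, and let $W(b)=\frac12(U(b)+w^*\cdot b)$. Suppressing the argument $\eta_0$, define

$$\Delta_z=\psi_z^U+\psi_z(w^*)-2\psi_z^W,\qquad\Delta=\mathbb E\,\Delta_{z_{\gamma_0}}.$$

We have $W^*((w+w^*)/2)=U^*(w)/2$. Convexity of $g_z$ therefore gives $\Delta_z\ge0$.

*Step 1: $\Delta>0$.* Suppose not. All nodes are parked with positive probability, and $\Delta_z$ is continuous in the positions. Hence $\Delta_{[x]}=0$ for every $x\in\mathcal X$.

Fix $x$ and $w\in\mathcal W$, and take a minimizer $(s,q)\in[0,\bar w]^{N+M}$ of $g_{[x]}(\cdot,w)$. By (12) and (13), $F_i\le M\mu^\circ<\mathbb EA_i$. Thus $s_i\ge w_i$, since otherwise raising $s_i$ would lower $g_{[x]}$. Lowering $s$ to $w$ does not increase $g_{[x]}$, so we may take $s=w$.

By (12), $\chi$ is strictly convex on $[0,\bar w]$. The minimizing $q$ in this range is then unique and, by homogeneity, has equal entries. We write it as $q(x,w)\mathbf 1$.

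Let $w^\circ$ attain $\psi^U_{[x]}$. Since $\Delta_{[x]}=0$, the convex function $m_x(w,q\mathbf 1)+M\chi(q)$ satisfies midpoint equality between $(w^\circ,q(x,w^\circ))$ and $(w^*,q(x,w^*))$. Strict convexity of $\chi$ gives $q(x,w^\circ)=q(x,w^*)=:q$. Moreover, the matching term of (5) satisfies midpoint equality for almost every $G$.

We claim that, for each $i$,

$$w_i^\circ=w_i^*\qquad\text{or}\qquad\max\{w_i^\circ,w_i^*\}\le q.\tag{22}$$

Otherwise, let $y=\max\{w_i^\circ,w_i^*\}-q>0$ and $y'=(w_i^\circ+w_i^*)/2-q<y$. With positive probability, $y'G_{i1}<\eta_0<yG_{i1}$ and all other gains are below $\eta_0/\bar w$. On this event, the matching term is zero at the midpoint and positive at one endpoint. This contradicts midpoint equality and proves (22).

Let $\hat b_i(w_i)$ be the unique maximizer of $U_i(b)-w_ib$ on $[0,A_{\max}]$. The vector $w^\circ$ minimizes $U^*(w)+m_x(w,q\mathbf 1)$ on $\mathcal W$. The $i$th derivative of this function is $F_i-\hat b_i(w_i)$, which is negative at $w_i=0$ and nonnegative at $w_i=\bar w$. It therefore vanishes at $w^\circ$. By (22), the flows at $(w^\circ,q\mathbf 1)$ satisfy

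$$F_i\in\{0,\hat b_i(w_i^*)\}.$$

By (13), $\chi'(q(x,w^*))$ takes only finitely many values as $x$ varies, and so does $q(x,w^*)$. A single price vector $(w^*,q\mathbf 1)$ then minimizes $g_{[x]}(\cdot,w^*)$ on a set of positive area. This contradicts Lemma 2.

*Step 2: the algorithm fails for $V\le\rho^{\gamma_0+\delta}$.* Let $0<\delta<\frac12\min\{\gamma_0,1-\gamma_0\}$. Under (11), $b_i=0$ whenever $Z_i\ge\bar wV$. As in (10), all real and virtual queues are therefore at most $C_3V$ for a constant $C_3$. Theorem 1 and Lemma 1 exclude $V\le\rho^{\gamma_0-\delta}$ for large $\rho$.

Now let $\rho^{\gamma_0-\delta}\le V\le\rho^{\gamma_0+\delta}$, and put $\epsilon=\delta+1/\Lambda$. Both $\gamma(V)$ and $\gamma(C_3V)$ are within $C\epsilon$ of $\gamma_0$, and $\varepsilon_V\le C\epsilon$.

For large $V$, the inequality $Z_i<A_{\max}$ implies $b_i=A_{\max}$. Hence $Z(t+1)=Z(t)+b(t)-a(t)$ without truncation. It follows that $\bar b(t)-\bar a(t)\to0$ and $\tilde\eta(t)-\eta(t)\to0$.

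Suppose that the algorithm attains $\eta_0$. By Theorem 1, eventually $|\tilde\eta(t)-\eta_0|\le C\epsilon$. In each slot,

$$U(b)-\tilde\eta p=U^*(w)+g(\lambda,w,\tilde\eta;\omega)+\lambda\cdot d(u)+w\cdot(b-a).$$

Repeat the derivation of (19), including $Z$ in the quadratic drift. Lemma 4 applies to the prices (11). Entries of $w$ above $\bar w$ may be truncated, since this leaves $U^*$ unchanged and does not increase $g$. We obtain

$$U(b(t))-\tilde\eta(t)p(t)\gtrsim\psi^U_{z(t)}(\tilde\eta(t))-C\epsilon.$$

Replacing $\tilde\eta(t)$ by $\eta_0$ and using the ergodic theorem gives

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}[U(b(t))-\eta_0p(t)]\ge\Psi^U_{\gamma_0}-C\epsilon.\tag{23}$$

On the other hand, Lemma 3 with $K=C_3V$ gives

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}[W(b(t))-\eta_0p(t)]\le\Psi^W_{\gamma_0}+C\epsilon.\tag{24}$$

Subtract (23) from twice (24) and add $U^*(w^*)$. Since $\bar b-\bar a\to0$,

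$$\limsup_{t\to\infty}\,[U(\bar a(t))-\eta_0\bar p(t)]\le U^*(w^*)+\Psi_{\gamma_0}(w^*)-\Delta+C\epsilon=-\Delta+C\epsilon.$$

The constants $\Delta$ and $C$ do not depend on $\delta$ or $\rho$. For small $\delta$ and large $\rho$, the right side is negative, which is a contradiction.

*Step 3: the backlog.* If the algorithm attains $\eta_0$, then $V>\rho^{\gamma_0+\delta}$ by Step 2. Also $\sum_i\bar a_i(t)\ge\eta_0C_o/\bar w-o(1)$. The queues are bounded, so the running average of $\sum_j\mu_j$ obeys the same lower bound. By (9), $Q_j\ge3\kappa V\tilde\eta\mu_j^2$, and eventually $\tilde\eta\ge\eta_0/2$. Jensen's inequality gives $D\ge cV\ge c\rho^{\gamma_0+\delta}$. □
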